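# Close, but not there

Claude

*Autonomous unpublished manuscript*

## Manifold identification of proximal BFGS methods without the Dennis–Moré condition

**Abstract.** Many proximal methods identify the active set of a nondegenerate problem once their iterates are close enough to the solution. We show how far this principle extends to proximal BFGS and L-BFGS, for a convex $L$-smooth loss, a separable convex piecewise linear regularizer, and exactly solved subproblems. With unit steps, BFGS identifies the active set if its variable error is $o(k^{-1/2})$. We construct an $\ell_1$-regularized problem on which the error is $O(k^{-1/2})$ and the iterates leave the optimal manifold infinitely often. For unit-step L-BFGS with memory $m$, the error that guarantees identification has exact order $\delta_{\min}/(L\sqrt m)$ as $m\to\infty$, where $\delta_{\min}$ is the nondegeneracy margin. With Armijo backtracking by halving and Armijo constant at most $1/4$, BFGS and L-BFGS with any $m\ge3$ can converge linearly without ever touching the manifold. In both examples of permanent failure the loss can be chosen either strongly convex or twice continuously differentiable; we do not obtain both properties at once.

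## 1 Introduction

Sparse learning problems commonly take the form

$$\min_{x\in\mathbb R^n} f(x):=g(x)+h(x),\tag{1}$$

with a smooth loss $g$ and a separable regularizer $h$, such as the $\ell_1$ norm. The coordinates in which $h$ is nonsmooth at the solution $x^*$ form the *active set* $\mathcal Z$. They determine the manifold

$$\mathcal M=\{x:x_i=x_i^*\text{ for all }i\in\mathcal Z\}.$$

A method *identifies* $\mathcal M$ if $x^{(k)}\in\mathcal M$ for all $k\ge\bar k$. The least such $\bar k$ is its *active set complexity*.

Sun, Jeong, Nutini and Schmidt (2019) bound $\bar k$ for many methods by comparing a bound $\epsilon_x(k)$ on the variable error with a margin $\delta_{\min}$, the "wiggle room" in the optimality conditions. Their quasi-Newton theorem assumes bounded Hessian estimates and the condition of Dennis and Moré (1974). They ask for an extension to methods without that condition, and name L-BFGS. We give such an extension, together with examples showing that its order cannot be improved.

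### 1.1 Related work

At a nondegenerate solution, convergent iterates identify the manifold if their optimality residuals tend to zero (Burke and Moré, 1988; Hare and Lewis, 2004). Nutini et al. (2019) and Sun et al. (2019) quantify this, and Díaz et al. (2026) treat degenerate primal-dual problems. For a quasi-Newton step $s_k$ with matrix $B_k$, the residual tends to zero when $B_ks_k\to0$. This follows from the Dennis–Moré condition, which also underlies the local theory of Lee et al. (2014), or from a uniform bound on $B_k$.

The closest later work we know is Lee (2023). It proves identification for uniformly bounded variable metrics at iterations that take a unit step, and allows suitable inexact subproblem solutions. These results do not decide what happens when the BFGS matrices grow, or when the line search keeps rejecting the unit step.

Prescribing a quasi-Newton run and then fitting a function to it is an established technique (Dai, 2002; Mascarenhas, 2004). Bolte and Pauwels (2022) use interpolation to build convex counterexamples for other methods. Recent quasi-Newton counterexamples include nonconvergence of DFP on a uniformly convex function (Liu et al., 2026) and failures of BFGS applied directly to nonsmooth convex functions (Xie, 2026). In our examples the method does converge to the unique, nondegenerate minimizer. Only identification fails.

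**Contributions.** Under Assumption 1 below, and with exact subproblem solutions, we prove the following.

1. With unit steps and memory $m\le\infty$, identification follows if $\epsilon_x(k)$ tends to zero and eventually stays below $\delta_{\min}/(5L\sqrt{1+\min(k,m)})$. The bound on $\bar k$ is explicit (Theorem 1).
2. For unit-step BFGS, the rate $O(k^{-1/2})$ does not imply identification, even under strong convexity (Theorem 2).
3. For unit-step L-BFGS with large memory, the radius $\delta_{\min}/(L\sqrt m)$ is optimal up to an absolute constant (Theorem 3).
4. With backtracking by halving, Armijo constant at most $1/4$ and $3\le m\le\infty$, even linear convergence does not imply identification (Theorem 4).

## 2 Active sets and quasi-Newton methods

### 2.1 Problem statement

Let $h(x)=\sum_ih_i(x_i)$ and $\mathcal Z=\{i:\partial h_i(x_i^*)\text{ is not a singleton}\}$. Let $\delta_{\min}$ be the largest $d$ such that

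$$[-\nabla_ig(x^*)-d,\,-\nabla_ig(x^*)+d]\subseteq\partial h_i(x_i^*)\quad\text{for all }i\in\mathcal Z.$$

**Assumption 1.** The function $g$ is convex with $L$-Lipschitz gradient. Each $h_i$ is closed, proper, convex and piecewise linear with finitely many pieces, and may take the value $+\infty$. Problem (1) has a unique minimizer $x^*$, the set $\mathcal Z$ is nonempty, and $\delta_{\min}>0$.

This covers $\ell_1$ penalties and bound constraints. Fix $\varrho>0$ such that each $h_i$ with $i\notin\mathcal Z$ is affine on $[x_i^*-\varrho,x_i^*+\varrho]$. The function

$$\bar h(x)=h(x)-h(x^*)+\nabla g(x^*)^T(x-x^*)$$

is nonnegative, and it vanishes at the points of $\mathcal M$ within distance $\varrho$ of $x^*$. Unmarked norms are Euclidean, and $\epsilon_x(k)$ is a nonincreasing upper bound on $\|x^{(k)}-x^*\|$.

All our examples have the following form.

**Definition 1.** A *test problem* satisfies Assumption 1 with $h=\|\cdot\|_1$ and

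$$x^*=(R,R,0,\dots,0),\qquad\nabla g(x^*)=(-1,-1,0,\dots,0)$$

for some $R\ge1$, and $g$ is $C^\infty$ away from $x^*$. It has *type S* if $g$ is strongly convex, and *type C* if $g\in C^2(\mathbb R^n)$.

A test problem has $\delta_{\min}=1$, and we may take $\varrho=R$.

### 2.2 Methods

At iteration $k$ the method computes the *trial point*

$$\hat x^{(k)}=\operatorname*{argmin}_x\ \nabla g(x^{(k)})^Tx+\tfrac12(x-x^{(k)})^TB_k(x-x^{(k)})+h(x).\tag{2}$$

It then sets $x^{(k+1)}=x^{(k)}+\alpha_kd_k$, where $d_k=\hat x^{(k)}-x^{(k)}$. Write $s_k=x^{(k+1)}-x^{(k)}$ and $y_k=\nabla g(x^{(k+1)})-\nabla g(x^{(k)})$.

For a memory $m\in\{1,2,\dots,\infty\}$, the matrix $B_k$ is obtained from the *seed* $\gamma_kI$ by applying

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}$$

with the last $\min(k,m)$ pairs, oldest first. Pairs with $y^Ts=0$ are skipped. We take $0<\gamma_0\le L$ and allow two standard rules (Liu and Nocedal, 1989):

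- the *fixed seed* $\gamma_k=\gamma_0$;
- the *scaled seed* $\gamma_k=\|y_{k-1}\|^2/y_{k-1}^Ts_{k-1}$, left unchanged after a skipped pair.

BFGS is the case $m=\infty$ with a fixed seed. All examples start from an empty memory and $B_0=I$.

Convexity and smoothness give $\|y_k\|^2\le Ly_k^Ts_k$. As in the trace estimate of Powell (1976), it follows that

$$0\prec B_k\preceq m_kLI,\qquad m_k:=1+\min(k,m).\tag{3}$$

### 2.3 Example

A small calculation shows where the square roots in our results come from. Start from $B=I$ in $\mathbb R^3$, fix a small $\theta>0$, and alternate between the two pairs

$$s=(1,\pm\theta,0),\qquad y=(1,\pm\theta,\pm1).$$

Both satisfy $\|y\|^2\le2y^Ts$. The leading $2\times2$ block of $B$ remains $I$. The vector $(B_{13},B_{23})$ is projected alternately onto the lines $\ell_1\pm\theta\ell_2=\pm1$, which meet at $(0,1/\theta)$. Each projection after the first multiplies the distance to this point by $(1-\theta^2)/(1+\theta^2)$.

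After $k\approx\theta^{-2}$ updates, $B_{23}$ therefore has order $\sqrt k$. A step of order $\delta_{\min}/\sqrt k$ along the second axis then uses up all the wiggle room of the third coordinate. Appendix C produces this effect in an actual convergent run on a convex function.

## 3 Manifold identification with unit steps

In this section $\alpha_k=1$, as in Sun et al. (2019).

### 3.1 A sufficient condition

The key estimate is that a step which misses the manifold near $x^*$ must reduce $\bar h$ by a definite amount.

**Lemma 1.** *Under Assumption 1, suppose that $x^{(k)}$ and $x^{(k+1)}$ lie within distance $\epsilon\le\delta_{\min}/L$ of $x^*$. If $x^{(k+1)}\notin\mathcal M$, then*

$$\bar h(x^{(k)})-\bar h(x^{(k+1)})\ \ge\ \frac{(\delta_{\min}-L\epsilon)^2}{\|B_k\|}-2L\epsilon^2.$$

**Theorem 1.** *Under Assumption 1, run the method with unit steps, any memory $m\le\infty$ and either seed. If*

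$$\epsilon_x(k)\le\min\left\{\varrho,\ \frac{\delta_{\min}}{5L\sqrt{m_k}}\right\}\quad\text{for all }k\ge k_0,$$

*then $\bar k\le k_0+\min(k_0,m)+2$.*

Both proofs are in Appendix A. In particular, unit-step L-BFGS identifies the manifold whenever it converges to $x^*$, and unit-step BFGS does so whenever $\epsilon_x(k)=o(k^{-1/2})$.

**Previous work.** Theorem 3 of Sun et al. (2019) asks for $(L+L_H)\epsilon_x(k)\le\delta_{\min}$, where $B_k\preceq L_HI$. Inserting (3) would require an error of order $\delta_{\min}/(Lm_k)$. Theorem 1 replaces $m_k$ by its square root.

### 3.2 BFGS

For BFGS, $o(k^{-1/2})$ cannot be replaced by $O(k^{-1/2})$.

**Theorem 2.** *Consider proximal BFGS with unit steps in $\mathbb R^3$.*

*(a) There are a test problem of type S and a starting point such that $\|x^{(k)}-x^*\|=O(k^{-1/2})$ and $x^{(k)}\notin\mathcal M$ for infinitely many $k$.*

*(b) Let $\chi(k)\ge1$ be nondecreasing and unbounded. There are a test problem of type C and a starting point such that $\|x^{(k)}-x^*\|=O(\chi(k)k^{-1/2})$ and $x^{(k)}\notin\mathcal M$ for infinitely many $k$.*

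The proof is in Appendix C. The run consists of stages, and it is not monotone. A stage starts extremely close to $x^*$ and zigzags outward along $\mathcal M$ for about $2N$ steps. This builds an off-diagonal entry of order $\sqrt N$, which pushes an iterate off $\mathcal M$ at distance $O(N^{-1/2})$ in case (a). The run then returns toward $x^*$ and starts a much longer stage.

### 3.3 L-BFGS

The same zigzag shows that the dependence on the memory in Theorem 1 is optimal.

**Theorem 3.** *There are absolute constants $C,L,\mu,m_*>0$ with the following property. Fix a finite memory $m\ge m_*$, either seed, and any integer $k_1\geq 0$. There are a test problem in $\mathbb R^4$, with $g$ $\mu$-strongly convex and $L$-smooth, and a starting point such that unit-step L-BFGS satisfies:*

1. *$\|x^{(k)}-x^*\|\le C\delta_{\min}/(L\sqrt m)$ for every $k\ge0$;*
2. *$x^{(0)},\dots,x^{(k_1)}\in\mathcal M$, but some later iterate is not in $\mathcal M$;*
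3. *the run reaches $x^*$ in finitely many steps.*

Thus, if the radius in Theorem 1 is enlarged by a suitable absolute factor, no bound on $\bar k$ in terms of $k_0,m,L,\mu$ and $\delta_{\min}$ remains true for $m\ge m_*$.

## 4 Manifold identification with backtracking

A standard safeguard takes $\alpha_k$ to be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$f(x^{(k)}+\alpha_kd_k)\le f(x^{(k)})+c_1\alpha_k\left[\nabla g(x^{(k)})^Td_k+h(\hat x^{(k)})-h(x^{(k)})\right]\tag{4}$$

(Tseng and Yun, 2009; Lee et al., 2014). Theorem 1 does not survive this change.

**Theorem 4.** *Fix $c_1\in(0,1/4]$, a memory $3\le m\le\infty$, either seed, and either type S or type C. There are a test problem of that type in $\mathbb R^3$ and a starting point for which the method with backtracking satisfies*

$$\|x^{(k)}-x^*\|=O\big((3/4)^k\big)\qquad\text{and}\qquad x^{(k)}\notin\mathcal M\ \text{ for every }k.$$

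The proof is in Appendix D. Every trial point lies on $\mathcal M$, but every trial point increases $f$. The method always takes $\alpha_k=1/2$, so the coordinate that should vanish is only halved.

**Previous work.** Under the Dennis–Moré condition and their regularity assumptions, Lee et al. (2014) show that unit steps are eventually accepted. Theorem 4 shows that a unit-step hypothesis, as in Lee (2023), cannot simply be dropped for L-BFGS.

## 5 Conclusions

The wiggle room principle extends to unit-step BFGS methods with a loss of $\sqrt{1+\min(k,m)}$. This loss is necessary up to constants, both for BFGS as $k\to\infty$ and for L-BFGS as $m\to\infty$. With backtracking, linear convergence is not enough. In that example the trial points do have the correct support, which suggests reading the active set from them.

Our losses are built by interpolation, and we make no claim about how often these failures occur on data. We leave open whether backtracking L-BFGS can fail to identify when $g$ is both $C^2$ and strongly convex.

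## A Proofs of the sufficient condition

Write $\delta=\delta_{\min}$.

**Proof of Lemma 1.** Let $e=\nabla g(x^{(k)})-\nabla g(x^*)$, so $\|e\|\le L\epsilon$. Optimality in (2) gives $p:=-e-B_ks_k\in\partial\bar h(x^{(k+1)})$.

Some $i\in\mathcal Z$ has $x_i^{(k+1)}\ne x_i^*$. The subdifferential of $\bar h$ in this coordinate contains $[-\delta,\delta]$ at $x_i^*$, so monotonicity gives $|p_i|\ge\delta$. Hence $\|B_ks_k\|\ge\delta-L\epsilon$. Since $\|s_k\|\le2\epsilon$,

$$\bar h(x^{(k)})-\bar h(x^{(k+1)})\ge-p^Ts_k=s_k^TB_ks_k+e^Ts_k\ge\frac{\|B_ks_k\|^2}{\|B_k\|}-2L\epsilon^2.\qquad\square$$

**Proof of Theorem 1.** For $k\ge k_0$ and $\epsilon=\epsilon_x(k)$, the right side in Lemma 1 is at least $14\delta^2/(25Lm_k)>0$. If $x^{(k)}\in\mathcal M$, the left side is nonpositive. So from $k_0$ on, an iterate in $\mathcal M$ is followed by an iterate in $\mathcal M$.

It remains to reach $\mathcal M$ once. Put $M=m_{k_0}$ and $\epsilon=\epsilon_x(k_0)$. With the subgradient $p$ from step $k_0$,

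$$\bar h(x^{(k_0+1)})\le p^T(x^{(k_0+1)}-x^*)\le(L+2ML)\epsilon^2\le\frac{3\delta^2}{25L}.$$

For $k_0+1\le k\le k_0+M$ we have $\|B_k\|\le2ML$. By Lemma 1, each such step that ends outside $\mathcal M$ reduces $\bar h$ by at least $6\delta^2/(25LM)$. Since $\bar h\ge0$, these $M$ steps cannot all end outside $\mathcal M$. Hence $\bar k\le k_0+M+1$. $\square$

## B From runs to convex functions

In the remaining proofs we translate $x^*$ to $0$ and move the linear term $\nabla g(x^*)^Tx$ from $g$ to $h$. This changes neither (2) nor (4). Write $x=(\xi,z)$ with $\xi\in\mathbb R^2$. The regularizer of a test problem becomes $\|z\|_1$ when $\|\xi\|_\infty\le R$, and is at least $\|z\|_1$ elsewhere.

It therefore suffices to work with the regularizer $\|z\|_1$ and a loss satisfying $\nabla g(0)=0$. Our iterates and trial points will be bounded, and we choose $R$ last. We first construct a *run* by feeding the method vectors in place of gradients, and then find a function with those gradients.

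**Definition 2.** Let $0<c\le1$. A set of triples $(x,u,\phi)$ with $x\ne0$ is *$c$-regular* if $\|u\|\le\|x\|/c$ for each triple and, after adding $(0,0,0)$, any two distinct triples satisfy

$$\phi'-\phi-u^T(x'-x)\ge c\max(\|x\|,\|x'\|)^2.\tag{5}$$

There is $\epsilon_c>0$ such that each of the following operations yields a $c/2$-regular set.

- **(P1)** In a $c$-regular set, change each $x$ and $u$ by at most $\epsilon_c\|x\|$, and each $\phi$ by at most $\epsilon_c\|x\|^2$.
- **(P2)** Take a union of $c$-regular sets such that, for any two points from different sets, the smaller norm is at most $\epsilon_c$ times the larger.

Indeed, (5) with the zero triple gives $0<\phi\le\|x\|^2/c$. In (P1), both sides of (5) change by $O(\epsilon_c/c)\max(\|x\|,\|x'\|)^2$. The same holds in (P2) when the smaller triple is compared with the zero triple.

The next lemma is a variant of smooth convex interpolation (Taylor et al., 2017). Its averaging step resembles the regularization of support functions in Schneider (2014).

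**Lemma 2.** *For a $c$-regular set there is a $\mu$-strongly convex, $L$-smooth function $g$, of class $C^\infty$ away from $0$, such that $g(x)=\phi$ and $\nabla g(x)=u$ for every triple, including the zero triple. The constants $\mu,L$ depend only on $c$ and $n$.*

*Proof.* For each triple, including the zero triple, put

$$Q_j(x)=\phi_j+u_j^T(x-x_j)+\tfrac c8\|x-x_j\|^2,\qquad\psi(x)=\sup_jQ_j(x)-\tfrac c8\|x\|^2.$$

The function $\psi$ is a supremum of affine functions. One of them is zero, and the $j$th is at most $-\frac{7c}8\|x_j\|^2+\frac2c\|x_j\|\|x\|$. Hence $0\le\psi(x)\le2c^{-3}\|x\|^2$.

Let $i\ne j$ and $M=\max(\|x_i\|,\|x_j\|)$. The affine function $Q_i-Q_j$ is at least $cM^2/2$ at $x_i$, and its gradient has norm at most $3M/c$. So $\sup_jQ_j=Q_i$ on the ball of radius $c^2\|x_i\|/6$ about $x_i$.

Let $E$ be a random matrix whose entries are independent with a smooth even density, supported so that $\|E\|\le c^2/12$. Define

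$$g(x)=\tfrac c8\|x\|^2+\mathbb E\,\psi(x+Ex).$$

This function is $c/4$-strongly convex. It equals $Q_i$ near each nonzero $x_i$, because $\psi$ is affine there and $\mathbb EE=0$.

For $x\ne0$, the vector $x+Ex$ has a jointly smooth density $P(x,w)$, supported in $\|w\|\le2\|x\|$, with $P(tx,tw)=t^{-n}P(x,w)$ for $t>0$. Differentiating under the integral shows that $g$ is $C^\infty$ away from $0$, with $\|\nabla g(x)\|=O(\|x\|)$ and $\|\nabla^2g(x)\|=O(1)$. Thus $\nabla g(0)=0$ and $\nabla g$ is Lipschitz. $\square$

**Lemma 3.** *Let $g$ be as in Lemma 2. Let $W$ be smooth, positive and bounded on $(0,\infty)$, with $W(0+)=0$ and $|rW'(r)|+|r^2W''(r)|\le\epsilon W(r)$. If $\epsilon$ is small in terms of $c$ and $n$, then $W(\|x\|)g(x)$ is convex and $C^2$, has bounded Hessian, and is positive away from $0$.*

*Proof.* Away from $0$ its Hessian is $W(\|x\|)(\nabla^2g(x)+O(\epsilon L))$. This is positive definite and bounded, and it tends to $0$ with $x$. The gradient is $o(\|x\|)$, so the function is also $C^2$ at $0$. $\square$

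## C Unit-step examples

### C.1 Steering along the manifold

First let $z$ be scalar. Write the $k$th gradient as $(u_k,\zeta_k)$, and put $\sigma_k=\xi_{k+1}-\xi_k$ and $v_k=u_{k+1}-u_k$. Let $C_k$ be the leading $2\times2$ block of $B_k$, and write the adjacent off-diagonal column as $C_k\ell_k$.

The *confined run* is the run in which (2) is solved subject to $z=0$. For a step from $\mathcal M$ to $\mathcal M$,

$$u_k=-C_k\sigma_k,\qquad C_{k+1}=U(C_k,\sigma_k,v_k),\qquad\ell_{k+1}=\ell_k+\sigma_k\frac{\zeta_{k+1}-\zeta_k-v_k^T\ell_k}{v_k^T\sigma_k}.\tag{6}$$

For the last identity, note that the last column of $H=B^{-1}$ is a multiple of $(-\ell,1)$, and use the inverse update

$$H^+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{sy^T}{y^Ts}\Big)^T+\frac{ss^T}{y^Ts}.\tag{7}$$

At the end of a confined step, the $z$-derivative of the quadratic model is the *residual*

$$r_k=\zeta_k-\ell_k^Tu_k.$$

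The actual step from a point of $\mathcal M$ stays in $\mathcal M$ if and only if $|r_k|\le1$, and then it equals the confined step. With several active coordinates, each has its own $\zeta,\ell,r$, and all residuals must satisfy this bound.

**Lemma 4 (Steering).** *Given $C\succ0$, $\sigma\ne0$ and $\sigma'$, put*

$$\tilde C=C-\frac{C\sigma\sigma^TC}{\sigma^TC\sigma},\qquad w=C\sigma-\tilde C\sigma',\qquad\Phi(C,\sigma,\sigma')=\tilde C+\frac{ww^T}{w^T(\sigma+\sigma')}.$$

*Suppose $w^T(\sigma+\sigma')>0$. Then $u=-C\sigma$ and $u'=-\Phi\sigma'$ satisfy $(u'-u)^T\sigma>0$ and $U(C,\sigma,u'-u)=\Phi$.*

*Proof.* Since $\tilde C\sigma=0$, we have $\Phi(\sigma+\sigma')=\tilde C\sigma'+w=C\sigma$. Hence $u'-u=\Phi\sigma$. This is a positive multiple of $w$, because $w^T\sigma=\sigma^TC\sigma>0$. Substituting it into $U$ gives $\Phi$. $\square$

So we may prescribe a path $\xi_0,\xi_1,\dots$ and obtain its gradients from $C_{k+1}=\Phi(C_k,\sigma_k,\sigma_{k+1})$, as long as the denominators are positive. The numbers $\zeta_k$ remain free. For parallel steps,

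$$\Phi(C,\sigma,a\sigma)=\tilde C+\frac{C-\tilde C}{1+a}\quad(a>-1).\tag{8}$$

In particular, $\Phi(C,\sigma,0)=C$.

### C.2 The ladder

The following path perturbs an expanding orbit of the secant method. That orbit is a relative of the method's known four-cycles (Garijo and Jarque, 2019).

Given $\varepsilon>0$ and $N$, put $\Lambda=-16/5$, $P=|\Lambda|^N$ and $\theta=\varepsilon/\sqrt N$. Define

$$p_{2i}=25\Lambda^i,\qquad p_{2i+1}=4\Lambda^i,\qquad q_0=0,\qquad q_{k+1}-q_k=(-1)^{\lfloor k/2\rfloor}(p_{k+1}-p_k)\quad(0\le k\le2N),$$

and put $q_k=0$ for $k>2N+1$. Then $|q_k|=O(|p_k|)$. The *ladder* is the path

$$\xi_k=(p_k,\theta q_k)\ \ (0\le k\le2N+1),\qquad\xi_{2N+1+j}=(0,\varepsilon^jP)\ \ (1\le j\le4),\qquad\xi_{2N+6}=0.$$

We call the first group of points the *rungs* and the next four the *tail*.

**Lemma 5.** *There is an absolute $\varepsilon>0$ such that, for every $A\ge1$ and all sufficiently large $N$, the following holds. If $\|C_0-I\|\le5\theta$ and $\|\ell_0\|\le A$, then steering is defined along the ladder, and:*

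*(i) $C_{2N+5}$ has eigenvalues in $(2/3,3/2)$. For $k\le2N+4$ we have $\|v_k\|^2+\|\sigma_k\|^2=O(v_k^T\sigma_k)$ and $v_{k,2}^2\le(1-\varepsilon/2)v_k^T\sigma_k$.*

*(ii) The pairs $(\xi_k,u_k)$ with $k\le2N+5$, together with suitable values, form a $1/200$-regular set.*

*(iii) If $\zeta_k=q_k$, then $|r_{2N+2}|\ge\varepsilon^2\sqrt NP$.*

*(iv) For any sequence with $|\zeta_0|\le A$ and $|\zeta_{k+1}-\zeta_k|\le A\|\sigma_k\|$,*

$$|r_k|\le\tfrac14|r_{2N+2}|+O(AP)\qquad(2N+3\le k\le2N+5).$$

*Proof.* The constants in $O(\cdot)$ do not depend on $\varepsilon,A,N$. We take $\varepsilon$ small and then $N$ large.

*The matrices.* For $i<N$,

$$\sigma_{2i}=-21\Lambda^i(1,(-1)^i\theta),\qquad\sigma_{2i+1}=4\sigma_{2i},$$

and the first formula also holds for $i=N$. Let $J=\operatorname{diag}(1,-1)$ and $X_i=J^iC_{2i}J^i$. Then $X_{i+1}=\Psi(X_i,\theta)$ for a rational map $\Psi$ independent of $i$.

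At $\theta=0$, the two updates are instances of (8) with $a=4$ and $a=-4/5$, and they cancel. So $\Psi$ is smooth near $(I,0)$, its denominators are positive there, and $\Psi(X,0)=JXJ$. Reflection also gives $\Psi(JXJ,-\theta)=J\Psi(X,\theta)J$.

Write $D$ for the diagonal of $X$ and $t$ for its off-diagonal entry. The two identities imply

$$D^+=D+O\big(\theta(|t|+\theta)\big),\qquad t^+=-t+\theta\beta(D)+O\big(\theta(|t|+\theta)^2\big)$$

for a smooth function $\beta$. Thus $\tilde t=t-\theta\beta(D)/2$ satisfies $\tilde t^+=-\tilde t+O(\theta(|t|+\theta)^2)$.

As long as $|\tilde t_i|\le|\tilde t_0|+\theta$ and $X_i$ stays near $I$, one application of $\Psi$ changes $D$ by $O(\theta^2)$ and $|\tilde t|$ by $O(\theta^3)$. Since $N\theta^2=\varepsilon^2$, induction shows that these conditions persist for $i\le N$. Therefore

$$C_{2i}=I+O(\varepsilon^2)\quad(i\le N),\qquad C_{2i+1}=\operatorname{diag}(\tfrac15,1)+O(\varepsilon^2)\quad(i<N),\tag{9}$$

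and the off-diagonal entries of these matrices are $O(\theta)$.

Next, $\sigma_{2N+1}=-4\Lambda^N(1,O(\varepsilon))$, and each later step has length $O(\varepsilon)$ times that of its predecessor. By (8) and smoothness of $\Phi$,

$$C_k=\operatorname{diag}(\tfrac{21}{25},1)+O(\varepsilon)\qquad(2N+1\le k\le2N+5).\tag{10}$$

*Part (i).* Since $v_k=C_{k+1}\sigma_k$, the first two claims follow from (9) and (10). For $k\le2N+1$, the vectors $\sigma_k$, $C_k\sigma_k$ and $v_k$ make an angle $O(\varepsilon)$ with the first axis. This proves the last claim for these $k$. It also shows that updates $2N$ and $2N+1$ change the $(2,2)$ entry by $O(\varepsilon^2)$, so $(C_{2N+2})_{22}=1+O(\varepsilon^2)$.

The remaining steps lie along the second axis. For them $v_{k,2}^2/v_k^T\sigma_k=(C_{k+1})_{22}$, and (8) gives $(C_{k+1})_{22}\le(C_k)_{22}/(1+\varepsilon)$.

*Part (ii).* Let $F$ be the piecewise linear interpolant of $F(0)=0$ and

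$$F(p_k)=\begin{cases}\frac{21}{25}p_k,&k\text{ even or }k=2N+1,\\[2pt]\frac{21}5p_k,&\text{other odd }k.\end{cases}$$

Its positive nodes and values are $(4,16.8)$, $(25,21)$, $(40.96,172.032),\dots$, and the negative ones are $\Lambda$ times these, apart from the modified last node. That node and its two neighbours lie on the line of slope $21/25$. All slopes are therefore in $[1/5,10]$.

Hence $G(\xi)=\int_0^{\xi_1}F+\xi_2^2/2$ is $1/5$-strongly convex. Among the points $(p_k,0)$, the tail points and $0$, any two are at distance at least a third of the larger norm. So the gradients and values of $G$ at these points form a $1/100$-regular set. By (9) and (10), the pairs $(\xi_k,u_k)$ differ from them by relative error $O(\varepsilon)$. Apply (P1).

*Part (iv).* Write $\ell_{2i}=(a_i,b_i)$. By (6), $v_k^T\ell_{k+1}=\zeta_{k+1}-\zeta_k$. Also,

$$v_{2i-1}=(p_{2i}-p_{2i-1})\big(1+O(\varepsilon^2),\,O(\theta)\big).\tag{11}$$

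Thus $a_N=O(A+\theta|b_N|)$. In the next two updates $v_k$ makes an angle $O(\varepsilon)$ with the first axis, so

$$\ell_{2N+2}=(0,b_N)+O(A+\varepsilon|b_N|).$$

Since $u_{2N+2}=\varepsilon P((0,1)+O(\varepsilon))$ and $|\zeta_k|=O(AP)$, we obtain

$$r_{2N+2}=-\varepsilon Pb_N(1+O(\varepsilon))+O(AP).\tag{12}$$

The three remaining updates keep $\|\ell_k\|=O(A+|b_N|)$, while $\|u_k\|=O(\varepsilon^2P)$. So the last three residuals are $O(\varepsilon^2P|b_N|+AP)$, which proves (iv).

*Part (iii).* For $\zeta=q$, equation (11) gives

$$a_i=(-1)^{i-1}+O(\varepsilon^2+\theta|b_i|)\qquad(i\ge1).$$

By (6), $\ell_{2i+2}-\ell_{2i}$ is parallel to $(1,(-1)^i\theta)$. Hence $b_{i+1}-b_i=(-1)^i\theta(a_{i+1}-a_i)$. It follows that $|b_1|\le A+1$ for large $N$, and that

$$b_{i+1}-b_i=\theta\big(2+O(\varepsilon^2+\theta|b_i|+\theta|b_{i+1}|)\big)\qquad(1\le i<N).$$

Induction gives $|b_i|\le A+1+3i\theta$, so $\theta|b_i|=O(\varepsilon^2)$. Summing gives $b_N=2\varepsilon\sqrt N(1+O(\varepsilon^2))$ for large $N$. The sequence $q$ satisfies the hypothesis of (iv) with an absolute constant in place of $A$, so (12) applies and proves (iii). $\square$

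From now on $\varepsilon$ is fixed.

### C.3 Proof of Theorem 2

Put $w_j=1$ for part (a), and $w_j=2^{-j}$ for part (b).

Call a finite run $x^{(0)},\dots,x^{(K)}$ *closed* if $x^{(K)}=0$, the preceding two points are nonzero points of $\mathcal M$, the gradient $u_{K-1}$ comes from Lemma 4, and $|r_{K-1}|<1$. Its *final matrix* is $C_{K-1}$.

A closed run can be *reopened*. Replace its last point by a new path in $\mathcal M$, and recompute $u_{K-1}$ by steering. Suppose the first two new points and the first new $\zeta$ have size $O(\tau)$. Then $u_{K-1}$ and $r_{K-1}$ change by $O(\tau)$. Since $\Phi(C,\sigma,0)=C$, the matrix $C_K$ is within $O(\tau)$ of the old final matrix. Also $\ell_K=O(1)$. These constants depend only on the old run and on the two $O(\tau)$ bounds.

Stage $0$ is the path $(1,0),(\frac14,0),0$, with $B_0=I$ and $\zeta=0$. It is closed, its gradients are those of $\frac38\|\xi\|^2$, and its final matrix is $\operatorname{diag}(\frac34,1)$.

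Stage $j\ge1$ starts from a closed run whose final matrix has eigenvalues in $[w_j/2,4w_j]$. It has three steps.

*Step 1: reset the matrix.* Let $(\kappa,e)$ be a unit eigenpair of the final matrix, and put $\nu=w_j/\kappa\in[1/4,2]$. If $\nu\ne1$, reopen the run with the path $\tau e,(1-\nu)\tau e,0$ and $\zeta=0$.

As $\tau\to0$, equation (8) shows that the new final matrix tends to the old one with $\kappa$ replaced by $w_j$. The new residuals tend to $0$, so the run is closed again. The two new gradients are $w_j\xi+o(\|\xi\|)$. After division by $w_j$, the new data are therefore arbitrarily close, in relative error, to a $1/32$-regular set.

Repeat this for the other eigenvector. The final matrix $\bar C$ is now as close to $w_jI$ as we like.

*Step 2: attach a ladder.* Let $S=(\bar C/w_j)^{-1/2}$, which is close to $I$. Reopen the run with the points $\tau S\xi_k$ of a ladder and the third gradient components $\tau w_jq_k$, where

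$$0<\tau\le\tau_1:=\frac{2}{w_j\varepsilon^2\sqrt NP}.$$

Equations (6) are equivariant under linear changes of $\xi$ and rescaling of the gradients. In the ladder's coordinates, after dividing gradients by $w_j$, we have $C_0=I+O(\tau)$ and $\ell_0=O(1)$. Since $\tau_1$ is exponentially small in $N$, Lemma 5 applies for large $N$ and all these $\tau$. The actual residuals are $\tau w_j$ times those in the lemma. Every new point has norm

$$O(\tau_1P)=O\big(1/(w_j\sqrt N)\big),\tag{13}$$

with an absolute constant.

*Step 3: leave the manifold.* Let $\mathcal R(\tau)$ be the largest modulus of a ladder residual in this confined run. It is continuous and tends to $0$ with $\tau$. By Lemma 5(iii), $\mathcal R(\tau_1)\ge2$. Put $\tau_*=\inf\{\tau:\mathcal R(\tau)>1\}$.

At $\tau_*$ we have $\mathcal R=1$, so the confined run is an actual run. By Lemma 5(iii) and (iv), its last three residuals have modulus at most $1/2$.

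Choose $\tau$ close to $\tau_*$ with $\mathcal R(\tau)>1$. Feed the gradients of the confined run for $\tau$ to the actual method. The solution of (2), its subgradient, and the update $U$ depend continuously on their inputs while $y^Ts>0$. The resulting finite run is therefore as close as we like to the run at $\tau_*$.

This run leaves $\mathcal M$. Otherwise it would equal the confined run for $\tau$, which has a residual outside $[-1,1]$. Its last three steps end in $\mathcal M$, since their $z$-subgradients have modulus less than $1$. We may thus change the last gradient slightly, using Lemma 4, so that the last point is exactly $0$.

The run is now closed. By Lemma 5(i), its final matrix has eigenvalues in $[w_j/2,2w_j]\subseteq[w_{j+1}/2,4w_{j+1}]$. This completes the stage.

*Interpolation.* Each reopening changes only the most recent gradient, by an arbitrarily small amount. So the stages define an infinite run, which leaves $\mathcal M$ in every stage $j\ge1$.

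Divide the gradients of stage $j$ by $w_j$. By Lemma 5(ii) and (P1), each reset pair and each ladder is then $c$-regular in $\mathbb R^3$, for an absolute $c$. Here the third gradient components are $O(\|x\|)$, and they do not enter (5) before the arbitrarily small perturbation in Step 3. We can put each group at an arbitrarily smaller scale than all earlier groups. By (P2) their union is regular, and Lemma 2 gives a function $g$.

For (a), this is the required loss. For (b), leave sufficiently wide gaps between stages. We can then choose $W$ as in Lemma 3, equal to $w_j$ on a neighbourhood of the radii used in stage $j$. The loss $W(\|x\|)g(x)$ has the prescribed gradients.

*Rate.* Choose the reset points so that $\|x^{(k)}\|\le k^{-1/2}$. Choose each $N$ larger than $6$ and than the number of earlier iterations. The ladder then has global indices $k\le4N$, and (13) proves (a).

For (b), also require $\chi(N)\ge2^j$. Then (13) gives the claim for $k\ge N$. Ladder points with global index $k<N$ satisfy (13) with an extra factor $O(|\Lambda|^{-N/2})$, so their norms are at most $N^{-1/2}$ for large $N$. $\square$

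### C.4 Proof of Theorem 3

Take $N=\lfloor(m-7)/2\rfloor$. Precede the ladder by the straight rungs $(p_k,0)$ for $-2k_1-2\le k<0$, given by the same formula for $p_k$. We keep this indexing in the proof. Use $\zeta=0$ on the straight rungs and $\zeta=q$ on the ladder.

*Fixed seed.* Set the fourth gradient component to zero. Steering from $C=I$ makes the matrices alternate between $I$ and $\operatorname{diag}(\frac15,1)$ up to index $-1$. Lemma 4 then gives

$$C_0=\begin{pmatrix}0&0\\0&1\end{pmatrix}+\frac1{1-16\theta^2}\begin{pmatrix}1&4\theta\\4\theta&16\theta^2\end{pmatrix}.$$

So $\|C_0-I\|\le5\theta$, and Lemma 5 applies for large $m$. The function $F$ in its proof extends to the straight rungs with slopes in the same range. The whole set of data is therefore regular, uniformly in $k_1$ and $m$.

By (7), an update erases the preceding update when their steps are parallel. Thus pair $-2$ erases all earlier pairs, and the same holds at each earlier straight rung. The pairs $-2,\dots,2N+4$ number $2N+7\le m$. Hence limiting the memory changes none of the matrices used.

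Multiply the confined run by $\tau$. Its largest residual reaches modulus $1$ at some $\tau_*\le1/(\varepsilon^2\sqrt NP)$. At that value the residuals on the straight rungs are $O(\tau_*)$. Apply Step 3 of Section C.3. The resulting run stays in $\mathcal M$ on the straight rungs, later leaves $\mathcal M$, and ends at $0$. All its points have norm $O(N^{-1/2})$.

Lemma 2 supplies $g$ with absolute constants $\mu$ and $L$. Since $\nabla g(0)=0$, the method remains at $0$.

*Scaled seed.* We use the fourth gradient component $\zeta'$ to keep the seed constant. For a large absolute constant $\Gamma$, use the actual coordinates $(\xi_1,\xi_2/\sqrt\Gamma)$ and gradients $(u_1,\sqrt\Gamma u_2)$. Start $\zeta'$ at zero and, for $k\le2N+4$, put

$$\zeta'_{k+1}-\zeta'_k=\Big(\Gamma v_k^T\sigma_k-v_{k,1}^2-\Gamma v_{k,2}^2-(\zeta_{k+1}-\zeta_k)^2\Big)^{1/2}.$$

The estimates in Lemma 5(i) also hold for the pairs with $k<0$. They show that the radicand is positive and $O(\|\sigma_k\|^2)$. Consequently $\|y_k\|^2=\Gamma y_k^Ts_k$, and every seed used after the first step equals $\Gamma I$.

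In the ladder's coordinates this seed has leading block $\operatorname{diag}(\Gamma,1)$. Its first entry is overwritten by any straight pair. So the matrices $C_k$ are as before after the first step, and the first step itself is unchanged.

The sequence $\zeta'$ satisfies Lemma 5(iv) with an absolute $A$. Also $|\zeta'_k|=O(\|\xi_k\|)$, because the rungs grow geometrically and $\varepsilon$ is fixed. Define $\tau_*$ using the residuals of both active coordinates. By Lemma 5(iii) and (iv), the last three residuals of both again have modulus at most $1/2$.

Apply Step 3 once more. In the perturbed run, choose each new $\zeta'$ to maintain $\|y\|^2=\Gamma y^Ts$. At $\tau_*$ its increment is a simple root of this quadratic equation, so the choice is continuous. In the last correction, choose $u$ first and $\zeta'$ second. The rest of the proof is unchanged. $\square$

## D Proof of Theorem 4

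### D.1 A planar orbit

We use inverse matrices $K$ in the plane, with update

$$K^+=\Pi K\Pi^T+\frac{\sigma\sigma^T}{v^T\sigma},\qquad\Pi=I-\frac{\sigma v^T}{v^T\sigma}.\tag{14}$$

An invertible matrix $M$ and a number $\omega>0$ define a *symmetry*

$$(\xi,u,\phi,K)\mapsto(M\xi,\ \omega M^{-T}u,\ \omega\phi,\ \omega^{-1}MKM^T).$$

It preserves (14) and the half-step rule $\sigma=-\frac12Ku$.

Nearby pairs $(K,u)$ and $(K',u')$, with $u\ne0$, are related by a symmetry near $(I,1)$. To see this, write $K=GG^T$ with $\det G>0$ and $G^Tu=(\beta,0)$, where $\beta>0$. Then take

$$M=(\beta'/\beta)G'G^{-1},\qquad\omega=(\beta'/\beta)^2.\tag{15}$$

If $K$ has bounded condition number, a relative change of size $\eta$ in $(K,u)$ gives $(M,\omega)=(I,1)+O(\eta)$.

Consider the following data.

| row | $\xi$ | $u$ | $\phi$ | $(K_{11},K_{12},K_{22})$ |
|---|---|---|---|---|
| 0 | $(64,32)$ | $(8,0)$ | $384$ | $(18,0,3)$ |
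| 1 | $(-8,32)$ | $(0,8)$ | $200$ | $(12,3,3)$ |
| 2 | $(-20,20)$ | $(-1,7)$ | $120$ | $(33,15,33)/4$ |
| wall | $(-32,8)$ | $(-16,8)$ | $208$ | |

Rows 0, 1 and 2 follow the half-step rule and (14). The symmetry $(T,5/16)$, where

$$T=\frac18\begin{pmatrix}1&-7\\3&-1\end{pmatrix},\qquad T^2=-\frac5{16}I,$$

maps row 0 to row 2. Its powers therefore generate an infinite orbit, together with a sequence of wall triples. For even $k$ the orbit satisfies $\sigma_k^Tu_{k+1}=0$.

*Regularity.* By symmetry, every instance of the left side of (5) between nonzero triples is a positive multiple of

$$Q(t)=\phi't^2-(u^T\xi')t+(u^T\xi-\phi),$$

where $t$ is an integer power of $-5/16$. Here $(\xi,u,\phi)$ is row 0, row 1 or the wall, and $(\xi',\phi')$ comes from one of these three rows or from its image. The next table lists $u^T\xi'$, with $\phi'$ after the semicolon in each heading.

| | $(64,32);384$ | $(-8,32);200$ | $(-32,8);208$ | $(-20,20);120$ | $(-29,-7);62.5$ | $(-11,-13);65$ | $u^T\xi-\phi$ |
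|---|---|---|---|---|---|---|---|
| 0 | **512** | −64 | −256 | −160 | **−232** | −88 | 128 |
| 1 | 256 | **256** | 64 | 160 | −56 | −104 | 56 |
| wall | **−768** | 384 | **576** | **480** | **408** | 72 | 368 |

Only the seven bold entries give quadratics with real roots.

- The entries $512$, $256$ and $576$ have roots $\{1/3,1\}$, $\{7/25,1\}$ and $\{1,23/13\}$. The root $t=1$ compares a triple with itself.
- For $-232$ and $-768$, both roots lie in $(-3.1,-0.6)$.
- For $480$ and $408$, both roots lie in $(1.03,5.5)$.

The relevant powers of $-5/16$ are $-3.2$, $-0.3125$, $25/256$, $1$ and $10.24$. So $Q(t)>0$ for all distinct triples. The leading and constant coefficients are positive, so in fact $Q(t)\ge c\max(1,t^2)$ for some $c>0$. Their positivity also gives the inequalities involving the zero triple. Thus the orbit and the walls form a regular set.

*The line search.* The first two trial points are $(-80,32)$ and $(-32,8)$. Any convex interpolant is at least the wall's tangent plane $-16\xi_1+8\xi_2-368$. At these points the plane takes the values $1168>384$ and $208>200$. So both unit steps increase the function. The half steps satisfy

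$$\phi_0-\phi_1=184>\tfrac14\cdot576=-\tfrac14u_0^T\sigma_0,\qquad\phi_1-\phi_2=80>\tfrac14\cdot96=-\tfrac14u_1^T\sigma_1.$$

By symmetry these strict inequalities hold along the entire orbit, with a fixed relative margin.

*The start.* Put $\gamma=1$ for the fixed seed and $\gamma=3$ for the scaled seed. Apply the symmetry with $M=\operatorname{diag}(18,3\gamma)^{-1/2}$ and $\omega=1$, and mark the resulting orbit with bars. Then $\bar K_0=\operatorname{diag}(1,1/\gamma)$, and $\bar u_0$ lies on the first axis. So $B_0=I$ produces the correct first step.

The scaled seed after that step is $64(18+3\gamma)/576$, which equals $3$ when $\gamma=3$. Thus $\gamma_1=\gamma$ under either rule. Since $\Pi_0$ annihilates the first axis, the next inverse matrix is exactly $\bar K_1$.

### D.2 Adding the active coordinate

Let $\rho=(5/16)^{1/4}$, so $\rho<3/4$ and $\rho^2>1/2$. The vectors $\bar\xi_k,\bar u_k,\bar\sigma_k,\bar v_k$ have norms of order $\rho^k$, and $\bar v_k^T\bar\sigma_k$ has order $\rho^{2k}$.

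For small $z_0>0$, put $z_k=2^{-k}z_0$ and $\eta_k=z_k/\rho^k$. Then $\sum_k\eta_k=O(z_0)$. We construct a half-step run with third coordinates $z_k$ and gradients $(u_k,0)$.

Write $B_k^{-1}=\left(\begin{smallmatrix}K_k&b_k\\b_k^T&e_k\end{smallmatrix}\right)$. Because every $y$ has third component zero, (7) updates $K$ by (14). It updates $b$ by

$$b^+=\Pi b+\frac{s_3}{v^T\sigma}(\sigma-\Pi Kv),\tag{16}$$

where $s_3$ is the third component of the step. The matrix $I-sy^T/y^Ts$ fixes the third coordinate vector, so $e_k\ge1/\gamma_k$.

We maintain the following conditions for $k\ge1$, with a small fixed tolerance.

1. $(K_k,u_k)$ is the image of $(\bar K_k,\bar u_k)$ under a symmetry $(M_k,\omega_k)$ near $(I,1)$.
2. All earlier pairs $(\sigma_j,v_j)$ are near the barred pairs in relative error.
3. $\|\Pi_{j+1}\Pi_j\|\le1/4$ for every even $j\le k-2$.

They hold at $k=1$ with $(M_1,\omega_1)=(I,1)$, provided $z_0\le1$. The constants below depend only on these conditions, and not on $k$, $m$ or $z_0$.

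*The step.* By conditions 2 and 3, a product of $j$ consecutive matrices $\Pi$ has norm $O(2^{-j})$. The seeds are bounded above and below. Hence all intermediate matrices $K$ formed while building $K_k$ are bounded. Equation (16) gives

$$\|b_k\|=O\Big(\sum_{j<k}2^{-(k-j)}\eta_j\Big)=O(\eta_k).$$

Put $\nu_k=(z_k-b_k^Tu_k)/e_k=O(z_k)$. The direction $-B_k^{-1}(u_k,\nu_k)$ has third component $-z_k$. For small $z_0$ we have $|\nu_k|<1$, so this direction solves (2). The trial point lies in $\mathcal M$, and the half step satisfies

$$z_{k+1}=z_k/2,\qquad\sigma_k=-\tfrac12(K_ku_k+\nu_kb_k)=M_k\bar\sigma_k+O(\eta_k\rho^k).\tag{17}$$

*The next gradient.* Choose $u_{k+1}=\omega_kM_k^{-T}\bar u_{k+1}$. For even $k$, equation (17) gives $\sigma_k^Tu_{k+1}=O(\eta_k\rho^{2k})$. For odd $k$, the secant equation $K_kv_{k-1}=\sigma_{k-1}$ then gives

$$v_{k-1}^T\sigma_k=-\tfrac12\sigma_{k-1}^Tu_k+O(\eta_k\rho^{2k})=O(\eta_k\rho^{2k}).$$

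The range of $\Pi_{k-1}$ is $v_{k-1}^\perp$, and the kernel of $\Pi_k$ is spanned by $\sigma_k$. Therefore

$$\|\Pi_k\Pi_{k-1}\|=O(\eta_k)\qquad(k\text{ odd}).\tag{18}$$

*Memory and seed.* Compare $K_{k+1}$ with the update of $K_k$ by pair $k$. Since $m\ge3$, both are obtained from bounded matrices by the same last $\min(3,k+1)$ updates. These include an even index followed by an odd one. By (18), the two matrices differ by $O(\eta_k)$.

Together with (17), this shows that $K_{k+1}$ is within $O(\eta_k)$ of the image of $\bar K_{k+1}$ under $(M_k,\omega_k)$. By (15), we can choose

$$(M_{k+1},\omega_{k+1})=(M_k,\omega_k)+O(\eta_k).$$

The total change is $O(z_0)$. So all three conditions persist when $z_0$ is small.

Set $\xi_k=-\sum_{j\ge k}\sigma_j$. The triples $((\xi_k,z_k),(u_k,0),\bar\phi_k)$ differ from the planar triples by relative error $O(z_0)$. Add the wall triples, with third components zero. By (P1) and Lemma 2, a strongly convex loss interpolates all of them.

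The regularizer contributes $O(z_k)$ to (4), and $z_k\le z_0\rho^{2k}$. The strict line search inequalities of Section D.1 therefore persist. Backtracking selects $\alpha_k=1/2$ at every step. Thus $z_k>0$ for all $k$ and $\|x^{(k)}\|=O(\rho^k)$. This proves the theorem for type S.

### D.3 A twice differentiable loss

In the first table, replace $u_2$ by $u_2+\epsilon u_1$ for a small $\epsilon>0$. This multiplies $v_1^T\sigma_1$ by $1-4\epsilon$. The identity $\det K^+=\det K\cdot\sigma^TK^{-1}\sigma/v^T\sigma$ now gives $\det K_2=\det K_0/(1-4\epsilon)$.

By (15), some symmetry $(T_\epsilon,\omega_\epsilon)$ near $(T,5/16)$ maps $(K_0,u_0)$ to the new $(K_2,u_2)$. Translate the base points by a common $O(\epsilon)$ vector so that $\xi_2=T_\epsilon\xi_0$. Generate the orbit, its values and the walls with this symmetry. The strict line search inequalities persist, and the start of the run is unchanged.

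Put $\rho=(\det T_\epsilon)^{1/4}$. Comparing determinants gives

$$\omega_\epsilon=\rho^4\sqrt{1-4\epsilon}=\rho^{4+2a},$$

where $a>0$ tends to $0$ with $\epsilon$. The eigenvalues of $T_\epsilon$ stay away from the real axis, so all integer powers of $T_\epsilon/\rho^2$ are uniformly bounded. With $w_k=\rho^{ak}$, the positions, gradients, values and inverse matrices have orders $\rho^k$, $w_k\rho^k$, $w_k\rho^{2k}$ and $1/w_k$, respectively.

Section D.2 applies with errors measured relative to these sizes. The seeds lie between a constant multiple of $w_k$ and a constant. So $b_k=O(\eta_k/w_k)$ and $\nu_k=O(z_k)$. For small $\epsilon$ we have $z_k\le z_0w_k\rho^{2k}$, and hence $\eta_k\le w_k$. The error in (17) is therefore still $O(\eta_k\rho^k)$, and the regularizer is still negligible in (4). The remaining estimates are invariant under rescaling.

It remains to interpolate. Divide the planar gradients and values of period $i$, including its wall, by $w_{2i}$. The resulting set is generated by the symmetry $(T_\epsilon,\rho^4)$. It is regular with a constant independent of small $\epsilon$: distant periods are handled as in (P2), and the finitely many other cases follow by continuity from Section D.1.

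For each actual triple $(x,u,\phi)$, including the walls, form

$$\left(x,\ \ \frac{u}{\|x\|^a}-\frac{a\phi\,x}{\|x\|^{a+2}},\ \ \frac{\phi}{\|x\|^a}\right).$$

These triples differ from that regular set by a relative error that tends uniformly to $0$ with $\epsilon$ and $z_0$. Let $\tilde g$ be their interpolant from (P1) and Lemma 2.

Take $W(r)=r^a$ on an interval $(0,R_0]$ containing all the radii in its interior. Extend it to be constant for large $r$, with $|rW'|+|r^2W''|=O(a)W$. By Lemma 3, the loss $W(\|x\|)\tilde g(x)$ gives a test problem of type C. It has the prescribed values and gradients. Since $\rho<3/4$ for small $\epsilon$, the proof is complete. $\square$

## References

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603.

Burke, J. V. and Moré, J. J. (1988). On the identification of active constraints. *SIAM Journal on Numerical Analysis*, 25(5):1197–1211.

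Dai, Y.-H. (2002). Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13(3):693–701.

Dennis, J. E. and Moré, J. J. (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28(126):549–560.

Díaz, M., Izquierdo Lehmann, P., Lu, H., and Yang, J. (2026). Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

Garijo, A. and Jarque, X. (2019). Global dynamics of the real secant method. *Nonlinearity*, 32(11).

Hare, W. and Lewis, A. S. (2004). Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11(2):251–266.

Lee, C.-p. (2023). Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification. *Mathematical Programming*, 201:599–633.

Lee, J. D., Sun, Y., and Saunders, M. A. (2014). Proximal Newton-type methods for minimizing composite functions. *SIAM Journal on Optimization*, 24(3):1420–1443.

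Liu, B., Wang, Z., Wen, Z., Zhang, L., and Yuan, Y. (2026). On the nonconvergence of the DFP method. arXiv:2608.21708.

Liu, D. C. and Nocedal, J. (1989). On the limited memory BFGS method for large scale optimization. *Mathematical Programming*, 45:503–528.

Mascarenhas, W. F. (2004). The BFGS method with exact line searches fails for non-convex objective functions. *Mathematical Programming*, 99:49–61.

Nutini, J., Schmidt, M., and Hare, W. (2019). "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optimization Letters*, 13:645–655.

Powell, M. J. D. (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings 9, pages 53–72.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition.

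Sun, Y., Jeong, H., Nutini, J., and Schmidt, M. (2019). Are we there yet? Manifold identification of gradient-related proximal methods. In *Proceedings of AISTATS*.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345.

Tseng, P. and Yun, S. (2009). A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, 117:387–423.

Xie, Y. (2026). BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599.
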